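\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathtt{not}\,}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\vin}{\mathit{in}}
\newcommand{\vout}{\mathit{out}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\DLPI}{\mathrm{DLP}^{<}}
\newcommand{\SP}[1]{\Sigma^P_{#1}}
\newcommand{\PP}[1]{\Pi^P_{#1}}
\newcommand{\DP}[1]{\Delta^P_{#1}}
\newcommand{\TP}[1]{\Theta^P_{#1}}

\title{Disjunctive Logic Programs with Priorities on Literals:\\
Propositional Reasoning under the Sakama--Inoue Semantics Is $\TP{4}$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines the cost of priorities on literals in propositional disjunctive logic programs, under the semantics of Sakama and Inoue. That semantics compares answer sets through the transitive closure of an improvement step. Reasoning under it has long been placed at the third level of the polynomial hierarchy, one level above disjunctive programs with inheritance.\\
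Brave reasoning, cautious reasoning and the recognition of preferred answer sets are shown to be complete for $\TP{4}=\mathrm{P}^{\SP{3}}[\log]$, already when the priorities form two lists. The accepted classification is therefore wrong unless the hierarchy collapses. Brave and cautious reasoning are $\DP{3}$-complete for one list and $\TP{3}$-complete for priorities of bounded height. Without disjunction, each bound drops by one level.\\
In contrast, the priorities add no succinctness when auxiliary atoms are allowed. Polynomially many threshold tests always select the preferred answer sets, so a plain program of polynomial size represents them. Hence, unless the hierarchy collapses, prioritized programs of polynomial size cannot represent the minimal explanations of disjunctive programs, although abduction is one of their intended applications.
\end{abstract}

\section{Introduction}

A disjunctive logic program describes a problem by its answer sets \cite{GL91}, and usually it has many. Some are more plausible or more desirable than others, and a knowledge representation language should let its user say which. Two ways of doing so were proposed early for disjunctive programs. In the language $\DLPI$ of Buccafurri, Faber and Leone \cite{BFL}, an inheritance hierarchy gives priorities to \emph{rules}. In the prioritized logic programs (PLPs) of Sakama and Inoue \cite{SI96,SI00}, priorities are given to \emph{literals}. For instance, the program
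\[ \mathtt{tea}\vee\mathtt{coffee}. \]
together with the priority
\[ \mathtt{tea}\preceq\mathtt{coffee} \]
has the single preferred answer set $\{\mathtt{coffee}\}$.

What does each mechanism cost, and what does it buy? Buccafurri et al.\ prove that inheritance leaves brave reasoning $\SP{2}$-complete. They contrast this with PLPs, for which they infer $\SP{3}$-completeness from a simulation of abduction \cite[Section~6.3]{BFL}. The third-level classification also appears in \cite{SI00}. The resulting picture is a familiar trade. Priorities on literals cost one level of the polynomial hierarchy, and in return they concisely express minimality criteria such as that of abduction.

This paper shows that both halves of the picture are wrong, unless the hierarchy collapses. The reason is that PLPs compare answer sets by \emph{chains} of improvement steps. Steps can run in cycles, and the shortest chain between two answer sets can be exponentially long. The definition by itself thus gives only a PSPACE upper bound. We find a numerical description of the chains, and use it to settle both the complexity and the succinctness of the language.

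Our results, for propositional programs, are these.
\begin{itemize}
\item We prove a structure theorem. If the priorities mention $n$ elements, the preferred answer sets are selected from the answer sets by at most $2n^2$ threshold tests (Theorem~\ref{structure}).

\item We prove that brave reasoning, cautious reasoning and the recognition of preferred answer sets are $\TP{4}$-complete, even for two priority lists (Theorem~\ref{main}). Both reasoning tasks are also $\TP{4}$-complete for priorities arranged in levels (Theorem~\ref{levels}).

\item We determine the complexity of reasoning for one list and for bounded height (Theorem~\ref{restricted}). Table~\ref{table} collects these results.

\item We show that every PLP is equivalent, up to auxiliary atoms, to a plain program of polynomial size. Unless the hierarchy collapses, that program cannot be found in polynomial time (Theorem~\ref{translation}).

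\item We show that, unless the hierarchy collapses, no encoding of polynomial size turns the minimal explanations of disjunctive programs into preferred answer sets, whatever priorities and auxiliary atoms it uses (Theorem~\ref{noembedding}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Priorities on literals & Nondisjunctive & Disjunctive\\
\hline
none (known; brave / cautious) & NP / coNP & $\SP{2}$ / $\PP{2}$\\
bounded height & $\TP{2}$ & $\TP{3}$\\
one list & $\DP{2}$ & $\DP{3}$\\
two lists, levels, or arbitrary & $\TP{3}$ & $\TP{4}$\\
\hline
\end{tabular}
\caption{Brave and cautious reasoning over propositional PLPs. All entries are completeness results.}
\label{table}
\end{table}

Sections~\ref{syntax} and~\ref{semantics} recall the language and prove the structure theorem. Section~\ref{kr} examines what PLPs can represent, and Section~\ref{complexity} classifies the reasoning tasks. Earlier work is discussed in Section~\ref{related}. Section~\ref{implementation} gives the translation to plain programs, and Section~\ref{conclusion} concludes.

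\section{Syntax of PLP}\label{syntax}

A \emph{literal} is a propositional atom $p$ or its strong negation $\neg p$. A \emph{program} $P$ is a finite set of rules
\[ L_1\vee\dots\vee L_i\leftarrow L_{i+1},\dots,L_j,\naf L_{j+1},\dots,\naf L_m \]
over literals. A rule with an empty head is a \emph{constraint}. The program is \emph{nondisjunctive} if no head has more than one literal.

An \emph{element} is a literal $L$ or an expression $\naf L$. A \emph{priority} is a pair of elements, written $e\preceq e'$. A \emph{PLP} is a pair $(P,\Phi)$, where $P$ is a program and $\Phi$ is a finite set of priorities. We write $E$ for the set of elements occurring in $\Phi$, and $n=|E|$. The symbol $\preceq$ also denotes the reflexive and transitive closure of $\Phi$. We write $e\prec e'$ if $e\preceq e'$ and $e'\not\preceq e$.

The \emph{height} $\hgt(e)$ of an element is the largest $m$ for which there are elements $e_m\prec\dots\prec e_1\prec e$. The \emph{height} $h$ of $\Phi$ is the largest size of a set linearly ordered by $\prec$. Thus $0\le\hgt(e)<h\le n$.

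Two shapes of priorities will be singled out. They form \emph{lists} if $E$ is partitioned into sets, each linearly ordered by $\prec$, with no priorities between different sets. They form \emph{levels} if $E$ is partitioned into a sequence of sets, and $e\preceq e'$ holds exactly when $e=e'$ or $e'$ belongs to an earlier (\emph{higher}) set than $e$.

\section{Semantics of PLP}\label{semantics}

Fix a PLP $(P,\Phi)$. For a consistent set $S$ of literals, the reduct $P^S$ is obtained by deleting each rule that contains some $\naf L$ with $L\in S$, and then deleting all expressions $\naf L$ from the other rules. The set $S$ is an \emph{answer set} if it is a minimal set of literals satisfying $P^S$. As in \cite{BFL}, only consistent answer sets are considered, and $\AS(P)$ denotes their collection.

To treat two cases together, we let $k=2$ when speaking of arbitrary programs and $k=1$ when speaking of nondisjunctive ones. Whether $P$ has an answer set with a given polynomial-time property is then a $\SP{k}$ question.\footnote{The upper bounds of Section~\ref{complexity} use nothing else about $P$. They therefore hold, with $k=2$, if $P$ has negation as failure in rule heads, as Sakama and Inoue allow, or if $P$ is a $\DLPI$ program \cite[Lemma~1]{BFL}.}

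Let $\hat S$ be the set of elements of $E$ that are true in $S$, where $\naf L$ is true if $L\notin S$. The next two definitions are those of \cite{SI96,SI00}.

\begin{definition}\label{step}
Let $S,T\in\AS(P)$. Call an element \emph{lost} if it is in $\hat S\setminus\hat T$, and \emph{gained} if it is in $\hat T\setminus\hat S$. There is a \emph{step} $S\to T$ if there are a lost $a$ and a gained $b$ such that $a\preceq b$ and no lost $e$ satisfies $b\prec e$.
\end{definition}

\begin{definition}\label{preferred}
Let $\sqsubseteq$ be the reflexive and transitive closure of $\to$ on $\AS(P)$. An answer set $S$ is \emph{preferred} if $S\sqsubseteq T$ implies $T\sqsubseteq S$ for every $T\in\AS(P)$.
\end{definition}

We say that $S$ \emph{reaches} $T$ if a chain of one or more steps leads from $S$ to $T$. A \emph{sink} is an answer set from which no step leaves. The following facts are immediate. No step leads from an answer set to itself. An answer set $S$ is preferred if and only if every answer set reached by $S$ reaches $S$; in particular, sinks are preferred. Everything reached by a preferred answer set is preferred.

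\begin{example}\label{cycle}
Let $P$ consist of $s_1\vee s_2\vee s_3$ and the rules $a_i\leftarrow s_i$ and $b_i\leftarrow s_{i+1}$, with indices modulo~3. Let $\Phi$ consist of the three priorities $a_i\preceq b_i$. The answer sets are $S_i=\{s_i,a_i,b_{i-1}\}$, and the only steps are
\[ S_1\to S_2\to S_3\to S_1 . \]
All three answer sets are preferred. Without the transitive closure in Definition~\ref{preferred}, none would be. The closure is what guarantees a preferred answer set whenever $P$ has an answer set.
\end{example}

We now describe steps by numbers. For $b\in E$, let
\[ U_b=\{b\}\cup\{e\in E\mid b\prec e\},\qquad
v_b(S)=\sum_{e\in\hat S\cap U_b}(n+1)^{\hgt(e)} . \]
Then $0\le v_b(S)<W$, where $W=(n+1)^h$. A \emph{type} is a pair $\tau=(a,b)$ of distinct elements with $a\preceq b$. For such a pair, put
\[
\vout_\tau(S)=\begin{cases}v_b(S)&\text{if }a\in\hat S,\\ W&\text{otherwise,}\end{cases}
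\qquad
\vin_\tau(T)=\begin{cases}v_b(T)&\text{if }a\notin\hat T,\\ 0&\text{otherwise.}\end{cases}
\]
By a \emph{vector} we mean a map from the types to $\{0,\dots,W\}$. Vectors are compared componentwise. They have at most $n^2$ components of polynomially many bits, and $\vout(S)$ and $\vin(S)$ are computable in polynomial time.

\begin{lemma}\label{threshold}
For $S,T\in\AS(P)$, we have $S\to T$ if and only if $\vin(T)\not\le\vout(S)$.
\end{lemma}

\begin{proof}
For $\tau=(a,b)$, the inequality $\vout_\tau(S)<\vin_\tau(T)$ says exactly that $a$ is lost and $v_b(S)<v_b(T)$.

Suppose that $a$ and $b$ witness a step. Then $(a,b)$ is a type, $b$ is gained, and no element of $U_b$ is lost. Hence $v_b(S)<v_b(T)$.

Conversely, suppose that $a\preceq b$, that $a$ is lost, and that $v_b(S)<v_b(T)$. Let $D$ be the nonempty set of elements of $U_b$ that are lost or gained, and let $\eta$ be the greatest height in $D$. The elements of smaller height together weigh less than $(n+1)^\eta$. Since $v_b$ increases, some $b'\in D$ of height $\eta$ is gained. We have $a\preceq b\preceq b'$. Any $e$ with $b'\prec e$ lies in $U_b$ and has height above $\eta$, so it is not lost. Thus $a$ and $b'$ witness a step.
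\end{proof}

For $X\subseteq\AS(P)$, let $\theta^X$ be the componentwise minimum of the vectors $\vout(S)$ with $S\in X$; if $X$ is empty, all components are $W$. By Lemma~\ref{threshold}, every answer set $T$ satisfies
\begin{equation}\label{succ}
S\to T\text{ for some }S\in X\quad\Longleftrightarrow\quad \vin(T)\not\le\theta^X .
\end{equation}
One vector thus describes the successors of any collection of answer sets. Similarly, let $\mu$ be the componentwise maximum of the vectors $\vin(T)$ with $T\in\AS(P)$, or the zero vector if there are none. An answer set $S$ is a sink if and only if $\mu\le\vout(S)$.

\begin{theorem}\label{structure}
For every PLP there are vectors $\mu$ and $\theta$ such that an answer set $S$ is preferred if and only if
\begin{equation}\label{test}
\mu\le\vout(S)\quad\text{or}\quad\vin(S)\not\le\theta .
\end{equation}
\end{theorem}

\begin{proof}
Take $\mu$ as above, so that the first alternative describes the sinks. Let $X$ consist of the preferred answer sets that are not sinks, and let $\theta=\theta^X$. By~(\ref{succ}), it suffices to show that $X$ equals the set of its successors.

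If $S\in X$ and $S\to T$, then $T$ is preferred and reaches $S$, so $T\in X$. Conversely, each $S\in X$ has a successor, and this successor reaches $S$. Hence $S$ lies on a cycle of steps. All members of that cycle are in $X$, and one of them steps to $S$.
\end{proof}

\section{Knowledge Representation with PLP}\label{kr}

Theorem~\ref{structure} limits what priorities can express. We illustrate this with minimality. For a program $P$ and a set $A$ of its atoms, let $\Min(P,A)$ be the collection of inclusion-minimal sets among the sets $S\cap A$, $S\in\AS(P)$. If $P$ guesses hypotheses from $A$ and a constraint demands an observation, these are the minimal explanations of the observation. Sakama and Inoue express minimality by the priorities $p\preceq\naf p$, for $p\in A$.

\begin{example}\label{diagnosis}
Let $A=\{\mathtt{battery},\mathtt{fuel},\mathtt{lamp}\}$, and let $P$ be
\[ s_1\vee s_2\vee s_3.\quad \mathtt{battery}\leftarrow s_1.\quad \mathtt{fuel}\leftarrow s_2.\quad \mathtt{battery}\leftarrow s_3.\quad \mathtt{lamp}\leftarrow s_3. \]
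Under the priorities just described, $S\to T$ holds exactly when $S\cap A\not\subseteq T$. Showing only the atoms of $A$, we obtain the cycle
\[ \{\mathtt{battery}\}\to\{\mathtt{fuel}\}\to\{\mathtt{battery},\mathtt{lamp}\}\to\{\mathtt{battery}\} . \]
So the nonminimal $\{\mathtt{battery},\mathtt{lamp}\}$ is preferred. Here $\theta$ is the zero vector, and test~(\ref{test}) accepts every answer set that omits some hypothesis.
\end{example}

One might hope to repair the encoding with other priorities and further atoms. To exclude this, and for the lower bounds of the next section, we use the saturation technique of Eiter and Gottlob \cite{EG95} in the following form. Throughout, $x,y,z$ are tuples of Boolean variables, and $z$ is empty if $k=1$.

\begin{lemma}\label{encoding}
Let $C(x,y,z)$ be a Boolean circuit, and let further circuits with input $x$ define a subset $A(x)$ of a set $A$ of atoms. One can construct in polynomial time a program, nondisjunctive if $k=1$, that has one answer set $S_{x,y}$ for each pair $(x,y)$ with $\forall z\,C(x,y,z)$, and no other answer sets. Moreover, $S_{x,y}\cap A=A(x)$, and $S_{x,y}$ is computable in polynomial time.
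\end{lemma}

\begin{proof}
Assume that all gates are NAND gates. Take new atoms $g,\bar g$ for each input or gate $g$. For each input $g$, include $g\vee\bar g$. For each gate $g$ with inputs $g_1,g_2$, include
\[ g\leftarrow\bar g_1.\qquad g\leftarrow\bar g_2.\qquad \bar g\leftarrow g_1,g_2. \]
For each $p\in A$, include $p\leftarrow g_p$, where the gate $g_p$ decides whether $p\in A(x)$. Let $w$ be the output gate of $C$. Include $g\leftarrow w$ and $\bar g\leftarrow w$ for each variable $g$ of $z$, and the constraint $\leftarrow\naf w$.

Ignore the constraint for the moment. The closure of a choice of values $(x,y,z)$ under the definite rules is a model, and every model contains such a closure. Closures with different $(x,y)$ are incomparable. If $C(x,y,z)$ is false, the closure records the evaluation of the circuits and omits $w$. If it is true, the closure is a set $S_{x,y}$ that contains $w$, does not depend on $z$, and includes every closure with the same $(x,y)$. Hence the minimal models containing $w$ are exactly the sets $S_{x,y}$ with $\forall z\,C(x,y,z)$. The constraint selects these.

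If $z$ is empty, replace each $g\vee\bar g$ by $g\leftarrow\naf\bar g$ and $\bar g\leftarrow\naf g$. The answer sets remain the same.
\end{proof}

We call $x$ the \emph{position} of $S_{x,y}$. A position is \emph{present} if it has an answer set, that is, if $\exists y\forall z\,C(x,y,z)$. Otherwise it is \emph{absent}.

Say that a PLP \emph{represents} $\Min(P,A)$ if the restrictions of its preferred answer sets to $A$ are exactly the members of $\Min(P,A)$. The PLP may use any further atoms.

\begin{theorem}\label{noembedding}
Suppose that every $\Min(P,A)$ is represented by some PLP of size polynomial in the size of $P$. Then $\PP{2}\subseteq\SP{2}/\mathrm{poly}$. If this holds with both $P$ and the PLP required to be nondisjunctive, then $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$. In either case the polynomial hierarchy collapses.
\end{theorem}

\begin{proof}
Let $\mathcal L$ be a $\SP{k}$-complete language. For each length $m$ there is a circuit $C_m$ of polynomial size such that a word $u$ of length $m$ is in $\mathcal L$ if and only if $\exists y\forall z\,C_m(u,y,z)$. Let $A$ consist of an atom $q$ and atoms $p_{i,0},p_{i,1}$ for $1\le i\le m$. Put $A_u=\{p_{i,u_i}\mid 1\le i\le m\}$.

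Apply Lemma~\ref{encoding} with positions $(u,0)$ and $(u,1)$. Position $(u,0)$ has the set $A_u$ and is present if and only if $u\in\mathcal L$. Position $(u,1)$ has the set $A_u\cup\{q\}$ and is always present. Call the resulting program $P_m$. Sets belonging to different words are incomparable, so
\[ A_u\cup\{q\}\in\Min(P_m,A)\quad\Longleftrightarrow\quad u\notin\mathcal L . \]
As advice for length $m$, take a PLP of polynomial size representing $\Min(P_m,A)$, together with its vectors $\mu$ and $\theta$. Then $u\notin\mathcal L$ if and only if the program of this PLP has an answer set $S$ that passes test~(\ref{test}) and satisfies $S\cap A=A_u\cup\{q\}$. This is a $\SP{k}$ question. Thus $\PP{k}\subseteq\SP{k}/\mathrm{poly}$, which implies $\SP{k+2}=\PP{k+2}$ by Yap's theorem \cite{Yap}.
\end{proof}

The theorem does not assume that the representing PLP can be computed efficiently.

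\section{Computational Complexity}\label{complexity}

We study three decision problems, each for a given propositional PLP.

\smallskip\noindent
\emph{(Brave Reasoning)} Does a given literal belong to some preferred answer set?\\
\emph{(Cautious Reasoning)} Does a given literal belong to every preferred answer set?\\
\emph{(Recognition)} Is a given set of literals a preferred answer set?
\smallskip

The class $\DP{j+1}$ consists of the problems decidable in polynomial time with a $\SP{j}$ oracle. Its subclass $\TP{j+1}$ is obtained by requiring all queries to be asked in parallel. The same subclass results from logarithmically many adaptive queries, or from a constant number of rounds of parallel queries \cite{Wag90,BH91}. Both classes are closed under complement. Hardness refers to polynomial-time many-one reductions.

\subsection{The Upper Bound}

The first lemma replaces a long chain by a universal quantifier over vectors.

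\begin{lemma}\label{reach}
Let $S\in\AS(P)$ and $Z\subseteq\AS(P)$. Then $S$ reaches a member of $Z$ if and only if, for every vector $\theta\le\vout(S)$, some answer set $T$ satisfies
\[ \vin(T)\not\le\theta\quad\text{and}\quad\bigl(T\in Z\ \text{ or }\ \theta\not\le\vout(T)\bigr). \]
\end{lemma}

\begin{proof}
Suppose that some $\theta\le\vout(S)$ admits no such $T$. If $\theta\le\vout(S')$ and $S'\to T$, then $\vin(T)\not\le\theta$ by Lemma~\ref{threshold}, and therefore $T\notin Z$ and $\theta\le\vout(T)$. By induction along chains, $S$ reaches no member of $Z$.

Conversely, suppose that $S$ reaches no member of $Z$. Let $X$ consist of $S$ and everything it reaches, and take $\theta=\theta^X$. Then $\theta\le\vout(S)$. By~(\ref{succ}), every answer set $T$ with $\vin(T)\not\le\theta$ is reached by $S$. Such a $T$ is not in $Z$, and it satisfies $\theta\le\vout(T)$ because $T\in X$.
\end{proof}

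Substituting this condition into Definition~\ref{preferred} would add further quantifiers. The next lemma avoids them by testing only $n^2$ answer sets for being preferred.

\begin{lemma}\label{membership}
Given a PLP and a circuit defining a collection $Z$ of sets of literals, deciding whether $Z$ contains a preferred answer set is in $\TP{k+2}$.
\end{lemma}

\begin{proof}
Suppose first that $P$ has an answer set. For each type $\tau$, let the \emph{hub} $H_\tau$ be the lexicographically first answer set with $\vin_\tau(H_\tau)=\mu_\tau$. The vector $\mu$ and the hubs are computable in polynomial time with a $\SP{k}$ oracle, by binary search. If $\vout_\tau(S)<\vin_\tau(T)$, then also $\vout_\tau(S)<\vin_\tau(H_\tau)$. Hence every answer set other than a sink steps to a hub. This has two consequences.
\begin{enumerate}
\item[(a)] \emph{A hub $H$ is preferred if and only if it reaches no sink and is reached by every hub that it reaches.} Necessity is clear. For sufficiency, let $H$ reach $T$. Then $T$ is not a sink, so it steps to a hub. That hub is reached by $H$, and so it reaches $H$.

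\item[(b)] \emph{$Z$ contains a preferred answer set if and only if $Z$ contains a sink or some preferred hub reaches a member of $Z$.} Sufficiency is clear. For necessity, a preferred $S\in Z$ that is not a sink steps to a hub, which is then preferred and reaches $S$.
\end{enumerate}
The answer can thus be computed in polynomial time from the answers to these questions, for all types $\tau,\tau'$:
\begin{quote}
Does $Z$ contain a sink? Does $H_\tau$ reach a sink? Does $H_\tau$ reach $H_{\tau'}$? Does $H_\tau$ reach a member of $Z$?
\end{quote}
If $P$ has no answer set, we define all the answers to be negative, and the computed result is again correct.

The questions name hubs only by their types, so they can all be written down in advance. Each is decided by a co-nondeterministic polynomial-time machine with a $\SP{k}$ oracle. The machine first computes $\mu$ and the hubs deterministically. Sinks are then recognized among the answer sets by the test $\mu\le\vout(T)$, so the first question takes one more oracle call. For the others, the machine branches universally over the vector $\theta$ of Lemma~\ref{reach} and asks the oracle for $T$. All the questions therefore belong to one language in $\PP{k+1}$, and they are asked in parallel.
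\end{proof}

\subsection{Lower Bounds}

We reduce from the problem \textsc{First False}: given statements $F_0,\dots,F_{N-1}$, at least one of them false, is the least index of a false statement even? For quantified Boolean statements of the form $\SP{j}$, and also for those of the form $\PP{j}$, this problem is $\TP{j+1}$-hard. The argument is Wagner's \cite{Wag87}.\footnote{Let a machine ask $q$ parallel $\SP{j}$ queries. Let $G_{2t}$ state that at least $t$ of them are true. Let $G_{2t+1}$ state that $G_{2t+2}$ holds, or that some $t$ true queries make the machine accept when exactly they are answered positively. The sequence $G_0,\dots,G_{2q+2}$ is a positive instance exactly when the machine accepts, and so is $\neg G_{2q+1},\dots,\neg G_0$.}

All programs below come from Lemma~\ref{encoding}, with $E\subseteq A$. Steps then depend only on positions, and we speak of steps between present positions. Answer sets at the same position are either all preferred or all not preferred.

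\begin{lemma}\label{list}
Let circuits assign to each position $x$ a label $\lambda(x)\in\{0,\dots,N\}$ and an $\ell$-bit rank $\rho(x)$. In time polynomial in $N$ and the size of the circuits, one can construct a priority list, and circuits choosing the atoms of the list true at each position, such that the list yields a step from $x$ to $x'$ if and only if $\lambda(x)=\lambda(x')$ and $\rho(x)<\rho(x')$.
\end{lemma}

\begin{proof}
The list consists of segments numbered $0,\dots,N$. Each segment has its own atoms $p_1\succ\bar p_1\succ\dots\succ p_\ell\succ\bar p_\ell$. Position $x$ contains all atoms of the segments with numbers less than $\lambda(x)$, and none of those with greater numbers. In segment $\lambda(x)$ it contains $p_i$ or $\bar p_i$, according as the $i$-th most significant bit of $\rho(x)$ is 1 or 0.

If the labels differ, one of the two sets includes the other. A step needs both a loss and a gain, so there is none. If labels and ranks agree, the sets are equal. Otherwise, let $i$ be the first bit at which the ranks differ. The highest differing atom is $p_i$. If $\rho(x)<\rho(x')$, then $p_i$ is gained and $\bar p_i$ is lost, which gives a step. If $\rho(x)>\rho(x')$, then $p_i$ is lost and lies above every gained atom, so there is no step.
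\end{proof}

When the priorities form several lists, there is a step exactly when one of the lists yields it.

\begin{theorem}\label{main}
Brave Reasoning, Cautious Reasoning and Recognition are $\TP{4}$-complete for propositional PLPs, and $\TP{3}$-complete for nondisjunctive ones. Hardness holds even if the priorities form two lists of atoms.
\end{theorem}

\begin{proof}
Membership follows from Lemma~\ref{membership}. For $Z$, take the sets containing the literal, the sets omitting it (and complement the answer), or the given set alone.

For hardness, take an instance of \textsc{First False} with statements
\[ F_j=\forall u\,\exists y\,\forall z\,C_j(u,y,z),\qquad 0\le j<N . \]
By padding, we may assume that $u$ ranges over $\{0,\dots,M-1\}$ for a common power of two $M\ge4$, and that $C_j(u,y,z)$ is true whenever $u\le1$. The positions are the numbers $x=jM+u<NM$, written in binary. Position $jM+u$ is present if and only if $\exists y\forall z\,C_j(u,y,z)$.

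For $-1\le t<NM$, call the pair $\{t,t+1\}$ \emph{link} $t$. Give link $-1$ the label 0. For $t=jM+u$ with $0\le u<M$, give link $t$ the label
\[
\begin{cases}
0&\text{if $j$ is even,}\\
j&\text{if $j$ is odd and $u=0$,}\\
j+1&\text{if $j$ is odd and $u>0$.}
\end{cases}
\]
Position $x$ lies on links $x-1$ and $x$, one even and one odd. Apply Lemma~\ref{list} twice, once for the even links and once for the odd ones. In each list, a position $x$ on link $t$ receives the label of $t$ and the rank $2(NM-t)+(x-t)$. Earlier links thus have higher ranks, and within a link the later position has the higher rank. The steps between present positions are therefore exactly these:
\begin{itemize}
\item \emph{forward steps} $x\to x+1$;
\item \emph{backward steps} $x\to x'$, where $x$ lies on a link $t$, and $x'$ lies on a link $t'<t$ with the same parity and label.
\end{itemize}
A backward step satisfies $x'\le t'+1<t\le x$.

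Let $g=jM+u$ be the least absent position. Then $j$ is the least index of a false statement, and $u\ge2$. Position 0 reaches all of $1,\dots,g-1$, and reaches no position beyond $g$.

Suppose that $j$ is even. Position $g-1$ lies on links $g-2$ and $g-1$. Both have label 0, and one of them is odd. Position 0 lies on the odd link $-1$, which also has label 0. Hence there is a step from $g-1$ to 0. Everything reached from 0 leads forward to $g-1$ and then back to 0, so position 0 is preferred.

Suppose that $j$ is odd, and consider the nonempty interval $I=\{jM+1,\dots,g-1\}$. Its positions lie on the links $jM,\dots,g-1$. Link $jM$ is the only one with label $j$, so it yields no backward step. The others have label $j+1$, and every link with that label has number at least $jM+1$. So backward steps from $I$ stay in $I$. Forward steps stay in $I$ as well, because $g$ is absent. Position 0 reaches $I$ and is not reached from it, so position 0 is not preferred.

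Add to $A$ an atom \texttt{start}, true exactly at position 0, and an atom \texttt{later}, true exactly at the other positions. Neither occurs in a priority. Then $j$ is even if and only if \texttt{start} is a brave consequence, if and only if $S_{0,0}$ is preferred, if and only if \texttt{later} is not a cautious consequence. Since $\TP{k+2}$ is closed under complement, all three problems are hard for it.
\end{proof}

In this construction, every chain from position 0 to position $x$ has at least $x$ steps. So exponentially long chains do occur. They occur also when the priorities merely sort the atoms into levels, but this needs a different construction.

\begin{theorem}\label{levels}
If the priorities form levels, Brave and Cautious Reasoning remain $\TP{4}$-complete, and $\TP{3}$-complete for nondisjunctive PLPs.
\end{theorem}

\begin{proof}
Only hardness needs proof. For levels, Definition~\ref{step} reads as follows: $S\to T$ if and only if some element is gained at the highest level where $\hat S$ and $\hat T$ differ, and some element is lost at a lower level.

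Let $m\ge2$. For $1\le d\le m$, put atoms $p_d,q_d,r_d$ on level $d$, where level 1 is the highest. On the bottom level $m+1$, put atoms $o$, $f_0$, and $f_d,f'_d$ for $1\le d\le m$. For $1\le d\le m+1$, let $A_d$ consist of $o$ and all atoms with subscript at least $d$. We define sequences $Q_d$ of subsets of $A_d$. The sequence $Q_{m+1}$ has the single member $\emptyset$. The sequence $Q_d$ has four consecutive parts:
\begin{enumerate}
\item[(i)] the sets $\{p_d,q_d\}\cup R$, for $R$ in $Q_{d+1}$, with $f_d$ added to the last one;
\item[(ii)] the set $\{q_d,r_d\}\cup A_{d+1}$;
\item[(iii)] the set $\{p_d,f'_d\}$;
\item[(iv)] the sets $\{q_d\}\cup R$, for $R$ in $Q_{d+1}$, with $f'_d$ added to all but the first one.
\end{enumerate}

\emph{Claim.} A member of $Q_d$ steps to a later member if and only if that member is the next one.

The claim holds inside (i) and inside (iv) by induction. Indeed, going forward within these parts, $f_d$ and $f'_d$ can only be gained, and a gain on the bottom level has no effect. There is no step from (i) to (iii), from (i) to (iv), or from (ii) to (iv), because level $d$ then shows a loss and no gain. From (i) to (ii), $r_d$ is gained, and the only lower atom that can be lost is $f_d$. So exactly the last set of (i) steps to (ii). From (ii) to (iii), $p_d$ is gained and $o$ is lost. From (iii) to (iv), $q_d$ is gained, and the only lower atom that can be lost is $f'_d$. So (iii) steps to exactly the first set of (iv). This proves the claim.

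Add $f_0$ to the last member of $Q_1$, which preserves the claim, and append the set $A_1$. Only that last member steps to $A_1$, since no other member has anything to lose. The set $A_1$ is a sink, because it alone contains all of level 1. Also, each set of part (iv) of $Q_1$, except the first, steps to the first member of $Q_1$, by gaining $p_1$ and losing $f'_1$.

The members of $Q_1$ that arise from $Q_{m+1}$ are its \emph{leaves}. They are named by $m$-bit strings, where bit $d$ is 0 for part (i) and 1 for part (iv). Each other member is named by a shorter string followed by (ii) or (iii). A member is computable from its name in polynomial time, so names can serve as positions.

Now take statements $F=\forall u\exists y\forall z\,C$ and $G=\forall u\exists y\forall z\,C'$. Pad them so that $u$ has $m-1$ bits and both circuits are true for $u=0$. Let leaf $0u$ be present if and only if $\exists y\forall z\,C(u,y,z)$, and leaf $1u$ if and only if $\exists y\forall z\,C'(u,y,z)$. All other members, and $A_1$, are present. \emph{Mark} part (iii) of $Q_1$. The marked position reaches the first two sets of part (iv), which are present, and hence reaches the first member of $Q_1$. There are three cases.
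\begin{itemize}
\item If $F$ is false, an absent leaf prevents the return from that first member to the marked position.
\item If $F$ and $G$ are true, the marked position reaches the sink $A_1$.
\item If $F$ is true and $G$ is false, the members before the first absent leaf form a cycle that contains the marked position and that no step leaves.
\end{itemize}
So the marked position is preferred if and only if $F\wedge\neg G$.

Given an instance of \textsc{First False} with $\PP{k+1}$ statements, make one copy of this construction for each even $j$. In copy $j$, let $G=F_j$ and let $F$ be a prenex form of $F_0\wedge\dots\wedge F_{j-1}$. The copies use disjoint atoms on common levels. Add to each set of a copy all the atoms of all earlier copies. Sets from different copies are then nested, so no step joins them, and the steps inside each copy are unchanged. Some marked position is preferred if and only if the instance is positive. An atom true at the marked positions gives the reduction to Brave Reasoning. An atom true at the other positions reduces the complement to Cautious Reasoning.
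\end{proof}

\subsection{Restricted Priorities}

Two long lists are necessary in Theorem~\ref{main}, unless the hierarchy collapses.

\begin{theorem}\label{restricted}
Fix a constant $c\ge2$.
\begin{enumerate}
\item For priorities of height at most $c$, Brave and Cautious Reasoning are $\TP{3}$-complete. Hardness holds for lists of length two.
\item For priorities consisting of one list and an unrelated part of height at most $c$, they are $\DP{3}$-complete. Hardness holds for one list alone.
\end{enumerate}
For nondisjunctive PLPs the classes are $\TP{2}$ and $\DP{2}$, respectively.
\end{theorem}

\begin{proof}
Let $Z$ be as in the proof of Theorem~\ref{main}.

\emph{Part 1, membership.} Here $W\le(n+1)^c$ is polynomial, so one round of parallel $\SP{k}$ queries determines $\mu$. Call a pair $(\tau,t)$ with $1\le t\le\mu_\tau$ a \emph{junction}. There are polynomially many. Consider the directed graph with an arc from an answer set $S$ to $(\tau,t)$ if $\vout_\tau(S)<t$, and from $(\tau,t)$ to an answer set $T$ if $t\le\vin_\tau(T)$. By Lemma~\ref{threshold}, steps correspond to paths of two arcs between answer sets. Every junction has an outgoing arc.

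Call a node \emph{final} if every path from it can be extended to return to it. The final answer sets are the preferred ones. They are the sinks and the successors of final junctions. A junction $\gamma$ is final if and only if each junction accessible from $\gamma$, including $\gamma$, has a path to $\gamma$ and has no arc to a sink.

In a second round, ask whether $Z$ contains a sink. Ask also, for all junctions $\gamma,\gamma'$, whether $\gamma$ has a successor that is a sink, one that is in $Z$, and one with an arc to $\gamma'$. These are $\SP{k}$ questions once $\mu$ is known. Their answers determine the final junctions, and whether $Z$ contains a preferred answer set. The problem is thus in $\TP{k+1}$.

\emph{Part 1, hardness.} Take \textsc{First False} for $\SP{k}$ statements. Use positions $0,\dots,N$, where 0 is present, and $i+1$ is present if and only if $F_i$ is true. We want the steps $i\to i+1$, and $i\to0$ for even $i>0$. For each of them take a new list $a\prec b$, with $a$ true only at its source and $b$ true only at its target. Let $j$ be the least false index. If $j$ is odd, position $j$ is a sink reached from 0. If $j$ is even, position 0 is a sink or lies on the cycle $0,\dots,j$, which no step leaves. So position 0 is preferred if and only if $j$ is even, and we conclude as in Theorem~\ref{main}.

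\emph{Part 2, membership.} Consider a shortest chain $S_0\to S_1\to\cdots$ between two answer sets. Assign to step $i$ a type $\tau$ with $\vout_\tau(S_i)<\vin_\tau(S_{i+1})$. If steps $i<j$ have the same type $\tau$, then
\begin{equation}\label{descent}
\vout_\tau(S_i)>\vout_\tau(S_j),
\end{equation}
since otherwise $S_i\to S_{j+1}$ would shorten the chain. Hence at most $n^2(n+1)^c$ steps have a type in the part of bounded height.

A step whose type is in the list gains the highest differing element of the list. It therefore does not decrease $v_b$ for any $b$ in the list. By~(\ref{descent}), a run of consecutive such steps repeats no type, so it has length at most $n^2$. Shortest chains thus have polynomial length and can be guessed. Once the hubs are computed, every question in the proof of Lemma~\ref{membership} is in $\SP{k}$. The problem is thus in $\DP{k+1}$.

\emph{Part 2, hardness.} Given $C$ such that some $x$ satisfies $\exists y\forall z\,C(x,y,z)$, it is $\DP{k+1}$-hard to decide whether the largest such $x$ is odd \cite{Kre88,Kre92}. Apply Lemma~\ref{list} with a constant label and rank $x$. Exactly the largest present position is preferred. An atom true at the odd positions gives both reductions.
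\end{proof}

\begin{corollary}
Unless $\SP{3}=\PP{3}$, Brave Reasoning over propositional PLPs is not in $\SP{3}$, and under the restrictions of Theorem~\ref{restricted} it is not $\SP{3}$-hard.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{main} and~\ref{restricted}, with $\PP{3}\subseteq\TP{4}$ and $\TP{3}\subseteq\DP{3}\subseteq\PP{3}$.
\end{proof}

Bounded height also covers the use of PLP as a database query language.

\begin{corollary}
Fix a function-free program and priorities, both possibly with variables. Given a set of facts as input, ground both over all constants that occur. Then Brave and Cautious Reasoning are in $\TP{3}$.
\end{corollary}

\begin{proof}
Grounding takes polynomial time. Any permutation $\pi$ of the constants that fixes those named in the priorities preserves $\prec$. We never have $e\prec\pi(e)$, since iterating $\pi$ would give $e\prec e$. So the members of a set linearly ordered by $\prec$ lie in distinct orbits. The number of orbits of $E$ is bounded independently of the input, and Theorem~\ref{restricted} applies.
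\end{proof}

\section{Related Work}\label{related}

\subsection{Prioritized Logic Programs}

The semantics studied here is due to Sakama and Inoue \cite{SI96,SI00}. Wakaki et al.\ \cite{WISN} compute it by meta-programming, and Greco et al.\ \cite{GTZ} take it as the starting point of another semantics. We know of no earlier analysis of its complexity that accounts for long chains.

The third-level classification does fit a neighbouring definition. Call an answer set $S$ \emph{unbeaten} if $S\to T$ implies $T\to S$. The two notions compare as follows.
\begin{itemize}
\item Under the priorities $p\preceq\naf p$, the unbeaten answer sets are those whose restrictions to $A$ are minimal. The preferred ones need not be (Example~\ref{diagnosis}).
\item Brave reasoning over unbeaten answer sets is in $\SP{3}$, by guessing and checking, and it inherits $\SP{3}$-hardness from minimal abduction \cite{EGL}. Neither argument carries over to preferred answer sets.
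\item A program with an answer set always has a preferred one, but it may have no unbeaten one (Example~\ref{cycle}).
\end{itemize}
Our results concern the published definition, which includes the closure.

\subsection{Priorities on Rules}

Inheritance \cite{BFL} and the order-preserving semantics of Delgrande et al.\ \cite{DST} leave the complexity of the underlying language unchanged. Semantics that compare candidate solutions typically raise it by at most one level. Examples are ordered logic programs \cite{VV} and lexicographic default logic \cite{Rin}; see \cite{DSTW} for a survey. Theorem~\ref{main} puts PLP beyond this range, unless the hierarchy collapses. In running time, the gap between $\DLPI$ and PLP is thus wider than stated in \cite{BFL}. In size, Theorem~\ref{translation} below shows that PLP has no advantage over plain programs, and hence none over $\DLPI$, when auxiliary atoms are allowed.

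\subsection{Succinct Graphs and Compilability}

Relations of the form $f(S)<g(T)$ are known as Ferrers relations or biorders \cite{DDF}. Lemma~\ref{threshold} says that the step relation is a union of at most $n^2$ of them. This is what keeps PLP inside the polynomial hierarchy. For general CP-nets, where preference is also defined by chains of improvements, dominance is PSPACE-complete \cite{GLTW}.

The closest result we know is that of Nickelsen and Tantau \cite{NT}. They show that reachability is $\PP{2}$-complete for succinctly given tournaments and graphs of bounded independence number. The idea of checking a universal quantifier by an exponentially long path without shortcuts comes from their work. The lower bounds above realize such paths by priorities on literals, and control the backward steps so as to combine many quantified statements.

The advice argument in Theorem~\ref{noembedding} follows the method of Gogic et al.\ \cite{GKPS} and Cadoli et al.\ \cite{CDLS}. The latter also observe that a formalism can be harder to reason with without being more compact.

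\section{Implementation Issues}\label{implementation}

The language $\DLPI$ is implemented in \cite{BFL} by rewriting into plain disjunctive programs. For PLP, a small rewriting also exists, but it is hard to find.

\begin{theorem}\label{translation}
For every propositional PLP $(P,\Phi)$ there is a set $R$ of nondisjunctive rules, of size polynomial in $n$ and using new atoms, such that deleting the new atoms is a bijection from $\AS(P\cup R)$ to the preferred answer sets of $(P,\Phi)$. Such an $R$ can be computed in polynomial time with a $\SP{k+1}$ oracle. Unless $\SP{k+1}=\PP{k+1}$, it cannot be computed in polynomial time with a $\SP{k}$ oracle.
\end{theorem}

\begin{proof}
Fix the vectors of Theorem~\ref{structure}. Test~(\ref{test}) is computed by a NAND circuit of size polynomial in $n$, whose inputs are the truth values of literals. For each gate with inputs $g_1,g_2$, take a new atom $g$ and the rules
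\[ g\leftarrow\naf g_1.\qquad g\leftarrow\naf g_2. \]
These rules are acyclic, and their heads do not occur in $P$. By the splitting set theorem \cite{LT}, they extend each answer set of $P$ in exactly one way, namely by the gates that are true. Let $R$ consist of these rules and the constraint $\leftarrow\naf w$, where $w$ is the output gate. The constraint keeps exactly the extensions of preferred answer sets.

The vector $\mu$ is computable with a $\SP{k}$ oracle. The component $\theta_\tau$ is the least value of $\vout_\tau$ on a preferred answer set that is not a sink, or $W$ if there is none. It is found by binary search, using Lemma~\ref{membership}.

If a $\SP{k}$ oracle sufficed to compute a suitable $R$, Brave Reasoning would be in $\DP{k+1}$. By Theorem~\ref{main}, this gives $\SP{k+1}=\PP{k+1}$.
\end{proof}

The extra cost of the priorities can therefore be paid once for each PLP. After $R$ has been computed, any number of queries can be answered by an ordinary answer set solver.

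\section{Conclusion}\label{conclusion}

We have determined the complexity of propositional disjunctive programs with priorities on literals under the Sakama--Inoue semantics. Reasoning is $\TP{4}$-complete, and two lists or a division into levels already make it so. For priority lists, the complexity is $\TP{3}$, $\DP{3}$ or $\TP{4}$, according as no list, one list or at least two lists may be long.

The same threshold description that bounds the complexity also bounds the expressive power. Every PLP can be replaced by a plain program of polynomial size with auxiliary atoms. Unless the polynomial hierarchy collapses, the language therefore costs more than minimal abduction over disjunctive programs, yet cannot represent it concisely. We leave open a classification for all shapes of priority orders, and the complexity when a program with variables is part of the input.

\begin{thebibliography}{99}

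\bibitem{BFL} F.~Buccafurri, W.~Faber and N.~Leone. Disjunctive logic programs with inheritance. \emph{Theory and Practice of Logic Programming} 2(3), 2002. arXiv:cs/0105036.

\bibitem{BH91} S.~R.~Buss and L.~Hay. On truth-table reducibility to SAT. \emph{Information and Computation} 91, 1991.

\bibitem{CDLS} M.~Cadoli, F.~M.~Donini, P.~Liberatore and M.~Schaerf. Space efficiency of propositional knowledge representation formalisms. \emph{Journal of Artificial Intelligence Research} 13, 2000.

\bibitem{DST} J.~P.~Delgrande, T.~Schaub and H.~Tompits. A framework for compiling preferences in logic programs. \emph{Theory and Practice of Logic Programming} 3(2), 2003.

\bibitem{DSTW} J.~P.~Delgrande, T.~Schaub, H.~Tompits and K.~Wang. A classification and survey of preference handling approaches in nonmonotonic reasoning. \emph{Computational Intelligence} 20(2), 2004.

\bibitem{DDF} J.-P.~Doignon, A.~Ducamp and J.-C.~Falmagne. On realizable biorders and the biorder dimension of a relation. \emph{Journal of Mathematical Psychology} 28, 1984.

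\bibitem{EG95} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic programming: propositional case. \emph{Annals of Mathematics and Artificial Intelligence} 15, 1995.

\bibitem{EGL} T.~Eiter, G.~Gottlob and N.~Leone. Abduction from logic programs: semantics and complexity. \emph{Theoretical Computer Science} 189, 1997.

\bibitem{GL91} M.~Gelfond and V.~Lifschitz. Classical negation in logic programs and disjunctive databases. \emph{New Generation Computing} 9, 1991.

\bibitem{GKPS} G.~Gogic, H.~Kautz, C.~Papadimitriou and B.~Selman. The comparative linguistics of knowledge representation. In \emph{Proc.\ IJCAI}, 1995.

\bibitem{GLTW} J.~Goldsmith, J.~Lang, M.~Truszczy\'nski and N.~Wilson. The computational complexity of dominance and consistency in CP-nets. \emph{Journal of Artificial Intelligence Research} 33, 2008.

\bibitem{GTZ} S.~Greco, I.~Trubitsyna and E.~Zumpano. On the semantics of logic programs with preferences. \emph{Journal of Artificial Intelligence Research} 30, 2007.

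\bibitem{Kre88} M.~W.~Krentel. The complexity of optimization problems. \emph{Journal of Computer and System Sciences} 36, 1988.

\bibitem{Kre92} M.~W.~Krentel. Generalizations of Opt~P to the polynomial hierarchy. \emph{Theoretical Computer Science} 97, 1992.

\bibitem{LT} V.~Lifschitz and H.~Turner. Splitting a logic program. In \emph{Proc.\ ICLP}, 1994.

\bibitem{NT} A.~Nickelsen and T.~Tantau. The complexity of finding paths in graphs with bounded independence number. \emph{SIAM Journal on Computing} 34(5), 2005.

\bibitem{Rin} J.~Rintanen. Complexity of prioritized default logics. \emph{Journal of Artificial Intelligence Research} 9, 1998.

\bibitem{SI96} C.~Sakama and K.~Inoue. Representing priorities in logic programs. In \emph{Proc.\ JICSLP}, 1996.

\bibitem{SI00} C.~Sakama and K.~Inoue. Prioritized logic programming and its application to commonsense reasoning. \emph{Artificial Intelligence} 123, 2000.

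\bibitem{VV} D.~Van Nieuwenborgh and D.~Vermeir. Preferred answer sets for ordered logic programs. \emph{Theory and Practice of Logic Programming} 6, 2006.

\bibitem{Wag87} K.~W.~Wagner. More complicated questions about maxima and minima, and some closures of NP. \emph{Theoretical Computer Science} 51, 1987.

\bibitem{Wag90} K.~W.~Wagner. Bounded query classes. \emph{SIAM Journal on Computing} 19(5), 1990.

\bibitem{WISN} T.~Wakaki, K.~Inoue, C.~Sakama and K.~Nitta. Computing preferred answer sets in answer set programming. In \emph{Proc.\ LPAR}, LNCS 2850, 2003.

\bibitem{Yap} C.~K.~Yap. Some consequences of non-uniform conditions on uniform classes. \emph{Theoretical Computer Science} 26, 1983.

\end{thebibliography}
\end{document}
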